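# Decorrelating Per-Sample Momentum via Privacy Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-sample momentum averages one sample's gradients over recent iterates before clipping. Existing analyses show that it lowers variance by assuming that these gradients are weakly correlated, although they come from the same sample at nearby points. We ask what holds without this assumption. We show that the privacy noise in the iterates supplies the decorrelation. What survives averaging is an *effective slope* $M$, which is determined by loss values and can be arbitrarily smaller than the Lipschitz constant $G$. We determine the worst-case variance up to dimension-free constants for long windows and exponential low-pass filters, when the window is lagged or its feedback on the iterates is weak. For bounded losses, the variance decays inversely with the effective window length at every step size and noise level. Consequently, a lagged window of length $k$ replaces $G$ by $M+G/\sqrt k$ in the sample complexity of DPSGD, up to a logarithm. In high dimension and under the standard noise calibration, no method that clips a combination of $k$ gradients improves this factor.

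## 1 Introduction

Differentially Private Stochastic Gradient Descent (DPSGD) (Abadi et al. 2016) clips each sample's gradient and adds noise proportional to the clipping threshold. Large per-sample gradients therefore cause either bias or noise (Koloskova et al. 2023). The method DP-PMLF (Xu et al. 2025) averages each sample's gradients over $k$ iterates before clipping, and passes the noisy batch mean through a low-pass filter.

Xu et al. show that this averaging divides the sampling variance by an effective window length $\rho^2\le k$. Their proof assumes that a sample's deviations from the mean gradient at different iterates are uncorrelated. However, the sample is held fixed throughout the window, and the iterates are close together. This raises our question:

> *What, if anything, decorrelates the gradients of a fixed sample, and how much does per-sample momentum then gain?*

We show that the DP noise decorrelates them, to an extent determined by how much it changes the sample's loss value. We make three contributions.

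- **Variance without independence.** We bound the momentum along the actual trajectory, with exponential tails and dimension-free constants (Theorem 1). A lower bound (Theorem 2) shows that all three terms of the bound are needed. In particular, the low-pass filter works against the momentum.
- **A dimension-free averaging inequality.** Davie's (2007) estimate controls one partial derivative averaged along a Brownian path. We prove a second-moment bound for the entire gradient with no factor of the dimension, also for filtered noise (Lemma 2).
- **The value of a window.** We obtain sample complexity proportional to $M+G/\sqrt k$ up to a logarithm, and show that this factor is necessary (Corollary 2, Theorem 4). To our knowledge, this gives the first separation of per-sample momentum from DPSGD without a correlation assumption.

## 2 Related Work

**Per-Sample Momentum:** Xiao et al. (2023) introduced averaging before clipping, together with the assumption used by Xu et al. Bhusal et al. (2026) weaken it to a correlation bounded below one, and remark that parameter drift makes this plausible. These works assume decorrelation, whereas we derive it. The low-pass filter is due to Zhang et al. (2024). DiSK (Zhang et al. 2025) combines a filter with two-point gradients.

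**Smoothing and Lower Bounds:** Jin et al. (2018) use Gaussian smoothing to optimize functions that are uniformly close to smooth ones. Kornowski et al. (2025) average gradient estimates over perturbed points to reduce sensitivity. Both add independent perturbations of their own. We study the dependent perturbations already present in one training trajectory. Arora et al. (2023) give lower bounds for private stationary points, and Menart and Nikolov (2025) give lower bounds for private gradient oracles. Theorem 4 isolates the dependence on the window length.

**Regularization by Noise:** Summing Davie's estimate over coordinates gives a second moment of order $d$, where Lemma 2 gives a constant. Related dimension-free estimates are known for stationary Ornstein–Uhlenbeck processes (Da Prato et al. 2013). In that setting, the link between small variance of a function and fast decorrelation of its gradient is due to Chatterjee (2014), whose Hermite viewpoint we borrow. Our process starts at a point, need not be Markov, and reacts to the gradients being averaged. Obtaining tails for Davie's estimate by a John–Nirenberg argument is an idea of Lê (2022). We use a version in probability, in the manner of Strömberg (1979).

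## 3 Preliminaries

### Empirical Risk Minimization (ERM)

A dataset $D$ of $n$ samples defines $f=\frac1n\sum_{\xi\in D}f^{(\xi)}$ on $\mathbb R^d$. The losses are Lipschitz and may be nonsmooth. We write $\nabla f^{(\xi)}$ for a fixed Borel map equal to the gradient almost everywhere, and $\nabla f$ for the mean of these maps. Norms are Euclidean, or Frobenius for matrices. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

**Assumption 1 (Bounded Gradient).** $\|\nabla f^{(\xi)}(x)\|\le G$ for all $x,\xi$.

**Assumption 2 (Bounded Variance).** $\frac1n\sum_\xi\|\nabla f^{(\xi)}(x)-\nabla f(x)\|^2\le\sigma_{SGD}^2$ for all $x$.

**Assumption 3 (Smooth Average).** $\nabla f$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$.

Assumptions 1 and 2 hold throughout. The variance bounds do not use Assumption 3.

### The DP-PMLF Algorithm

Fix a window length $k$, a factor $\beta\in(0,1]$ and an integer lag $q\ge0$. Put $c_\beta=\sum_{j=0}^{k-1}\beta^j$. Let $\pi_{q+j}=\beta^j/c_\beta$ for $0\le j<k$, and let all other $\pi_j$ be zero. With $\operatorname{clip}(v,C)=v/\max\{1,\|v\|/C\}$, the algorithm is

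$$
\begin{aligned}
v_t^{(\xi)}&=\sum_{j=0}^t\pi_j\nabla f^{(\xi)}(x_{t-j}),&
u_t&=\frac1B\sum_{\xi\in\mathcal B_t}\operatorname{clip}(v_t^{(\xi)},C),\\
\bar v_t&=u_t+w_t,&
x_{t+1}&=x_t-\eta\sum_{j=0}^t\kappa_j\bar v_{t-j}.
\end{aligned}
$$

The uniform minibatches $\mathcal B_t$ of size $B$ and the noises $w_t\sim\mathcal N(0,\sigma_{DP}^2I_d)$ are all independent. The published algorithm has $q=0$, and the lag is our addition.

The filter's impulse response satisfies $\kappa_j\ge0$ and $\sum_j\kappa_j=1$, as for every filter tested by Xu et al. We omit their start-up normalization, which amounts to a warm-up of the step size. This changes nothing when there is no filter ($\kappa_0=1$).

Define

$$
s=\eta\sigma_{DP},\quad \rho^2=\frac1{\sum_j\pi_j^2},\quad K_m=\sum_{j<m}\kappa_j,\quad \tau=\min\{m:K_m\ge\tfrac12\},\quad \Gamma=\frac1{\sum_j\kappa_j^2},
$$

with $K_m=0$ for $m\le0$. Then $\rho^2=c_\beta\frac{1+\beta}{1+\beta^k}\in[c_\beta,2c_\beta]$ and

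$$x_t=x_0-\eta\sum_{i<t}K_{t-i}\bar v_i.\tag{1}$$

Here $\tau$ is the rise time of the filter, and $\Gamma$ is the factor by which it reduces the variance of white noise. Cauchy–Schwarz gives $\Gamma\le4\tau$. Exponential filters $\kappa_j=(1-\lambda)\lambda^j$ have $\Gamma\asymp\tau\asymp1/(1-\lambda)$.

### Differential Privacy (DP)

Neighboring datasets differ in one sample, and we take $\epsilon\le\log(1/\delta)$. For $B=n$, each $u_t$ has sensitivity $2C/n$ given the earlier releases. By Gaussian composition (Bun and Steinke 2016), the algorithm is then $(\epsilon,\delta)$-DP if

$$\sigma_{DP}\ge\frac{4C\sqrt{T\log(1/\delta)}}{n\epsilon}.\tag{2}$$

The minibatch calibration of Abadi et al. has the same form.

## 4 Motivation

**Averaging Can Do Nothing.** Let half of the losses be $f(x)+G\langle e_1,x\rangle$ and the other half $f(x)-G\langle e_1,x\rangle$. Each sample's deviation is constant in time, so no window reduces it.

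**Averaging Can Do Everything.** Now take the losses $f(x)\pm a\sin(G\langle e_1,x\rangle/a)$ with $a$ small. The bound $\sigma_{SGD}$ is unchanged. Yet a little noise randomizes the phase, and the deviations cancel.

The following quantity distinguishes these two cases.

**Definition 1 (Effective Slope).** For a Lipschitz map $\Phi:\mathbb R^d\to\mathbb R^N$ and $Z\sim\mathcal N(0,I_d)$, let $G_\Phi=\sup_x\|\nabla\Phi(x)\|$ and

$$
M_\Phi(r)=\frac1r\ \sup_{y\in\mathbb R^d,\ 0\le\nu\le r}\Big(\mathbb E\|\Phi(y+\nu Z)-\mathbb E\Phi(y+\nu Z)\|^2\Big)^{1/2}.
$$

The function $rM_\Phi(r)$ is nondecreasing. The Gaussian Poincaré inequality gives $M_\Phi(r)\le G_\Phi$. If $\Phi$ is uniformly within $a$ of a map $\Psi$, then $M_\Phi(r)\le G_\Psi+a/r$, however large $G_\Phi$ is.

## 5 Theoretical Analysis

We first study the noise alone. For independent $Z_i\sim\mathcal N(0,I_d)$, let $Y_j=s\sum_{i=0}^{j-1}K_{j-i}Z_i$. Write $\nu_j^2$ for the variance of a coordinate of $Y_j$, and $R_{ij}\ge0$ for its correlation with the same coordinate of $Y_i$. Full proofs of all statements are in the appendix.

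**Lemma 1 (Correlation of Filtered Noise).** For $j\ge9\tau$ and $p\ge3$,

$$
\frac{s^2j}5\le\nu_j^2\le s^2j,\qquad \sum_{i\ge9\tau}R_{ij}^p\lesssim1+\sqrt{\frac{j\tau}p}+\frac jp.
$$

**Lemma 2 (Dimension-Free Averaging).** There is an absolute constant $c_0\ge1$ with the following property. Let $\ell\ge\tau^2$, and let $\Phi_1,\dots,\Phi_\ell$ satisfy $G_{\Phi_j}\le G$ and $M_{\Phi_j}(s\sqrt\ell)\le M$. Then

$$
\mathbb E\Big\|\frac1\ell\sum_{j=1}^\ell\nabla\Phi_j(Y_j)\Big\|^2\le c_0\Big(\frac{G^2}\ell+GM\sqrt{\frac\tau\ell}+M^2\Big).
$$

*Proof Sketch.* Expand in Hermite polynomials. Differentiation multiplies the energy at degree $p$ by about $p$. By Lemma 1, that degree also decorrelates faster, and without a filter the two effects cancel. $\square$

*Remark.* Take no filter, set $s=\ell^{-1/2}$, and let $\ell\to\infty$. For a Brownian motion $W$ and any $g$ with $\|g\|\le1$ and bounded continuous $\nabla_xg$, we obtain in every dimension

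$$\mathbb E\Big\|\int_0^1\nabla_xg(t,W_t)\,dt\Big\|^2\le c_0.$$

### Variance Analysis

For an integer $\ell\ge1$, define

$$
\Lambda_\Phi(\ell)^2=\frac{G_\Phi^2}\ell+G_\Phi M_\Phi(s\sqrt\ell)\sqrt{\frac\tau\ell}+M_\Phi(s\sqrt\ell)^2,\qquad \Lambda(\ell)=\max_\xi\Lambda_{f^{(\xi)}}(\ell).
$$

Put $c_1=1/(8\sqrt{c_0})$. We call $\ell$ *admissible* if $\tau^2\le\ell\le c_\beta$ and

$$q\ge\ell\qquad\text{or}\qquad\sqrt\ell\,\min\{C,\ \ell\Lambda(\ell)/\rho^2\}\le c_1\sigma_{DP}.\tag{3}$$

This condition limits how strongly the algorithm can react to fresh noise within $\ell$ steps.

**Theorem 1 (Bounded Momentum).** There is an absolute constant $c_2$ such that, for every admissible $\ell$, every nonconstant Lipschitz map $\Phi$ and every $t$, the iterates of DP-PMLF satisfy

$$
\mathbb E\exp\left(\frac{\big\|\sum_{j=0}^t\pi_j\nabla\Phi(x_{t-j})\big\|}{c_2\Lambda_\Phi(\ell)}\right)\le2.
$$

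*Proof Sketch.* Given the past, the next $\ell$ iterates are close in total variation to a fixed path plus filtered noise. Lemma 2 then bounds their gradient sum with probability $3/4$. Since this holds from every starting time, it improves to an exponential tail. $\square$

Taking $\Phi=f^{(\xi)}$ bounds $v_t^{(\xi)}$. Taking $\Phi_0=n^{-1/2}(f^{(\xi)}-f)_{\xi\in D}$, for which $G_{\Phi_0}\le\sigma_{SGD}$, bounds the sampling variance

$$\mathcal V_t=\frac1n\sum_\xi\Big\|v_t^{(\xi)}-\frac1n\sum_{\xi'}v_t^{(\xi')}\Big\|^2.$$

**Corollary 1 (Variance Reduction).**

(a) Let $\rho\ge2\tau$, and suppose that $q\ge k$ or $C\rho\le c_1\sigma_{DP}$. With $M=M_{\Phi_0}(s\rho)$,

$$\mathbb E\mathcal V_t\lesssim\frac{\sigma_{SGD}^2}{\rho^2}+\frac{\sigma_{SGD}M\sqrt\tau}\rho+M^2.\tag{4}$$

(b) Suppose each loss takes values in an interval of length $a$. Put $V^2=G^2+Ga\sqrt\tau/s+a^2/s^2$ and $F=1+V/\sigma_{DP}$. For all $\eta,C,\sigma_{DP}>0$ and $q\ge0$,

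$$\mathbb E\mathcal V_t\lesssim\frac{FV^2}{\rho^2}\qquad\text{whenever }\rho^2\ge\frac{2\tau^2F}{c_1}.$$

*Remark.* The first term of (4) is the bound of Xu et al. The other two are the price of dropping their assumption. By (b), the published algorithm obeys their $1/\rho^2$ law on all bounded losses, with a different constant.

**Theorem 2 (Tightness).** Let $\phi$ be Lipschitz and periodic in each coordinate. Let half of the losses be $\phi$ and half $-\phi$. Take $B=n$, draw $x_0$ uniformly from a period cell, and let $t\ge q+k-1$. For all values of the remaining parameters:

(a) Every such $\phi$ satisfies

$$\mathbb E\mathcal V_t\gtrsim\frac{\mathbb E\|\nabla\phi(x_0)\|^2}{\rho^2}+\frac{\mathbb E\operatorname{Var}_Z\phi(x_0+s\rho Z)}{(s\rho)^2}.$$

(b) For $\phi(x)=a\sin(G\langle e_1,x\rangle/a)$ with $a=Ms\rho$,

$$\mathbb E\mathcal V_t\gtrsim\min\Big\{G^2,\ \frac{G^2}{\rho^2}+\frac{GM\sqrt\Gamma}\rho+M^2\Big\}.$$

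*Remark.* Part (a) shows, for each individual $\phi$, that variance reduction requires small loss fluctuations. In (b), we may take $\sigma_{SGD}=G$, and the effective slope is at most $M$. Hence (4) is tight for exponential filters. At a fixed radius $s\rho$ and with $G\gg M$, reaching variance $O(M^2)$ requires $\rho^2\gtrsim\Gamma G^2/M^2$. Thus a filter that divides the noise variance by $\Gamma$ multiplies the required window by $\Gamma$.

Condition (3) cannot be dropped.

**Proposition 1 (Effect of Feedback).** Take no filter, $q=0$, $\beta=1$ and $C\le\sigma_{DP}$. For every $k$, there are a dimension, a bounded Lipschitz loss and a function $\phi$ such that

$$\mathbb E\Big\|\frac1k\sum_{t<k}\nabla\phi(x_t)\Big\|\ge\frac12,\qquad\text{while}\quad\Lambda_\phi(\ell)\lesssim\frac{\sigma_{DP}}{C\sqrt\ell}\quad\text{for all }\ell.$$

### Convergence Analysis

**Theorem 3 (Convergence Bound).** Suppose Assumption 3 holds, $\ell$ is admissible, and $L\eta H\le1/6$, where $H=q+k+\sum_jj\kappa_j$. Then

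$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\lesssim\frac\Delta{\eta T}+L\eta\Big(d\sigma_{DP}^2+\frac{C^2}B\mathbf 1_{B<n}\Big)+\Lambda(\ell)^2e^{-C/(c_2\Lambda(\ell))}.
$$

*Remark.* The last term is the clipping bias. It takes the place of the terms proportional to $G^2$ and $\sigma_{SGD}^2/\rho^2$ in the bound of Xu et al. We use neither their independence assumption nor their auto-correlation assumption.

### Privacy-Utility Trade-off

**Corollary 2 (Sample Complexity).** Suppose Assumption 3 holds, $0<\alpha\le\min\{M,\sqrt{L\Delta}\}$, and every loss satisfies $M_{f^{(\xi)}}(r)\le M$. Take $B=n$, $\beta=1$, no filter, and either row below.

| | Lag | Window | Radius $r$ | Factor $\Lambda_*$ |
|---|---|---|---|---|
| (a) | $q=k$ | any $k\ge1$ | $\frac{\alpha}{L\sqrt d}$ | $M+G/\sqrt k$ |
| (b) | $q=0$ | $k$ sufficiently large | $\frac\alpha L\big(\frac{\alpha}{Md^2}\big)^{1/3}$ | $M$ |

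Then DP-PMLF can be tuned to be $(\epsilon,\delta)$-DP with $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\lesssim\alpha^2$, provided that, for an absolute constant $c_3$,

$$n\ge c_3\,\Lambda_*\log\Big(\frac{e\Lambda_*}\alpha\Big)\frac{\sqrt{L\Delta\,d\log(1/\delta)}}{\epsilon\alpha^2}.$$

For the converse, define a *$k$-point method* as follows. In each of $T$ rounds, it uses earlier releases and its own randomness to choose a minibatch, $k$ points and $k$ real weights. Each sample's weighted sum of gradients is clipped at $C$, and the batch mean is released with noise $\mathcal N(0,\sigma_{DP}^2I_d)$. The output $\hat x$ is an arbitrary post-processing of the releases. This class contains DPSGD with any filter ($k=1$), DiSK ($k=2$) and DP-PMLF.

**Theorem 4 (Limit of a Window).** Let $n$ be even, $d\ge\max\{4k,16\}$, $32\alpha\le M\le G$, $8\alpha^2\le L\Delta$ and $r>0$. Suppose a $k$-point method satisfies (2) up to an absolute constant. Suppose it achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\alpha^2$ on every dataset satisfying Assumptions 1 and 3 and $\max_\xi M_{f^{(\xi)}}(r)\le M$. Then

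$$n\gtrsim\Big(M+\frac G{\sqrt k}\Big)\frac{\sqrt{d\log(1/\delta)}}{\epsilon\alpha}.$$

*Remark.* Up to the logarithm, Corollary 2(a) and Theorem 4 agree in $G,M,k,d,\epsilon$ and $\delta$. They differ by the factor $\sqrt{L\Delta}/\alpha$, which is already present at $k=1$ and which we do not address. As $G\to\infty$ with $M$ fixed, DPSGD and DiSK need unboundedly many samples. By Corollary 2(b), the published DP-PMLF does not.

## 6 Conclusion and Future Work

Per-sample momentum reduces variance when the DP noise changes a sample's loss much less than the sample's gradient norm suggests. Low-pass filtering slows this decorrelation. The gain requires rough losses and long windows, so we do not claim that it explains experiments with $k=2$. Two questions remain: the optimal feedback factor $F$ in Corollary 1(b), and the size of the effective slope in trained networks.

## A Proof of Lemma 1

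We have $\nu_j^2=s^2\sum_{m=1}^jK_m^2$, with $0\le K_m\le1$ and $K_m\ge1/2$ for $m\ge\tau$. This gives the bounds on $\nu_j$.

Let $9\tau\le i<j$ and $h=j-i$. The covariance $s^2\sum_{m=1}^iK_mK_{m+h}$ is at most $\nu_is\sqrt i$, so

$$R_{ij}^2\le5i/j.\tag{5}$$

Linear regression of $Y_j$ on $Y_i$ gives

$$\nu_j^2(1-R_{ij}^2)=s^2\min_{\gamma\in\mathbb R}\sum_{m=1-h}^ie_m^2,\qquad e_m=K_{m+h}-K_m-\gamma K_m.$$

We bound the sum in three cases.

1. If $h\ge2\tau$, the terms with $m\le0$ contribute $\sum_{m=1}^hK_m^2\ge h/8$.
2. If $h<2\tau$ and $\gamma\le h/(4\tau)$, then
$$\sum_{m=1-h}^\tau e_m=\sum_{m=\tau+1}^{\tau+h}K_m-\gamma\sum_{m=1}^\tau K_m\ge\frac h4.$$
There are at most $3\tau$ terms, so $\sum e_m^2\ge h^2/(48\tau)$.
3. If $h<2\tau$ and $\gamma>h/(4\tau)$, then
$$\sum_{m=\tau+1}^{9\tau}e_m=\sum_{m=1}^h(K_{9\tau+m}-K_{\tau+m})-\gamma\sum_{m=\tau+1}^{9\tau}K_m\le\frac h2-h.$$
There are $8\tau$ terms, so $\sum e_m^2\ge h^2/(32\tau)$.

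Therefore

$$R_{ij}^2\le1-\frac{\min\{h,h^2/\tau\}}{48j}.\tag{6}$$

Now fix $j\ge9\tau$. Apply (6) for $i\le10j$ and (5) for $i>10j$, exchanging the indices when $i>j$. This gives

$$\sum_{i\ge9\tau}R_{ij}^p\le1+2\sum_{h\ge1}\Big(e^{-ph/(960j)}+e^{-ph^2/(960\tau j)}\Big)+\int_{10j}^\infty\Big(\frac{5j}x\Big)^{p/2}dx.$$

The series is $O(j/p+\sqrt{j\tau/p})$. For $p\ge3$, the integral is $O(j/p)$. $\square$

## B Proof of Lemma 2

We use two standard facts about the orthogonal decomposition $\Psi=\sum_{p\ge0}\Psi^{(p)}$ by Hermite degree. They hold in every dimension and extend to vector-valued maps by summing over components.

- For Lipschitz $\Psi$, we have $\mathbb E\|(\nabla\Psi)^{(p)}(Z)\|^2=(p+1)\,\mathbb E\|\Psi^{(p+1)}(Z)\|^2$.
- If $U,U'$ are jointly Gaussian standard vectors with cross-covariance $RI_d$, then $\mathbb E\langle g^{(p)}(U),\tilde g^{(p')}(U')\rangle=\mathbf 1_{p=p'}R^p\,\mathbb E\langle g^{(p)}(U),\tilde g^{(p)}(U)\rangle$.

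For $9\tau\le j\le\ell$, put $U_j=Y_j/\nu_j$, $g_j(z)=\nabla\Phi_j(\nu_jz)$ and $A_{j,p}=\mathbb E\|g_j^{(p)}(U_j)\|^2$. Orthogonality, the first fact applied to $\Psi(z)=\Phi_j(\nu_jz)$, and Lemma 1 give

$$\sum_pA_{j,p}\le G^2,\qquad\sum_p\frac{A_{j,p}}{p+1}=\frac{\mathbb E\|\Phi_j(Y_j)-\mathbb E\Phi_j(Y_j)\|^2}{\nu_j^2}\le\frac{5M^2\ell}j.\tag{7}$$

We split $\sum_j\nabla\Phi_j(Y_j)$ into three parts.

*Step 1: Early times.* The terms with $j<9\tau$ have total norm at most $9\tau G\le9G\sqrt\ell$.

*Step 2: Low degrees.* Consider the degrees $p\le2$ of the remaining terms. By (7) and the triangle inequality, their sum has $L^2$ norm at most $\sum_{j\le\ell}\sqrt{15M^2\ell/j}\le8M\ell$.

*Step 3: High degrees.* By the second fact, the sum of the degrees $p\ge3$ has second moment at most

$$\sum_{p\ge3}\sum_{i,j}R_{ij}^p\sqrt{A_{i,p}A_{j,p}}\le\sum_j\sum_{p\ge3}A_{j,p}\sum_iR_{ij}^p\lesssim\sum_j\sum_{p\ge3}A_{j,p}\Big(1+\sqrt{\frac{j\tau}p}+\frac jp\Big).$$

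By (7), $\sum_{p\ge3}A_{j,p}/p\lesssim M^2\ell/j$. Cauchy–Schwarz then gives $\sum_{p\ge3}A_{j,p}/\sqrt p\lesssim GM\sqrt{\ell/j}$. The display is therefore $O\big(\ell(G^2+GM\sqrt{\tau\ell}+M^2\ell)\big)$.

Combining the three parts and dividing by $\ell^2$ proves the lemma. $\square$

## C Proofs of Theorem 1 and Corollary 1

Run the algorithm indefinitely. Let $\mathcal F_t$ be generated by $x_0$, all minibatches (including future ones), and $\bar v_0,\dots,\bar v_{t-1}$. Then $x_t$ and $u_t$ are $\mathcal F_t$-measurable, and $w_t$ is independent of $\mathcal F_t$. Put $b=\sqrt{8c_0}\,\ell\Lambda_\Phi(\ell)$.

*Step 1: One block.* We claim that for every $t\ge0$ and all fixed coefficients $|\theta_j|\le1$,

$$\Pr\Big(\Big\|\sum_{j=1}^\ell\theta_j\nabla\Phi(x_{t+j})\Big\|>b\ \Big|\ \mathcal F_t\Big)\le\frac14.\tag{8}$$

Condition on $\mathcal F_t$, and let $P$ be the law of $(\bar v_t,\dots,\bar v_{t+\ell-1})$. By (1), the iterates $x_{t+j}$ and the means $u_{t+j}$ are functions of these releases.

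Define $u^0_{t+j}$ as $u_{t+j}$, but with the gradients at $x_{t+1},\dots,x_{t+j}$ replaced by zero. This vector is $\mathcal F_t$-measurable. Let $Q$ be the product of the laws $\mathcal N(u^0_{t+j},\sigma_{DP}^2I_d)$ for $0\le j<\ell$.

Under $Q$, the path $(x_{t+j})_j$ has the law of a fixed path plus $(Y_j)_j$. Translating a map or multiplying it by $\theta_j$ increases neither $G_\Phi$ nor $M_\Phi$. By Lemma 2 and Markov's inequality, the event in (8) has $Q$-probability at most $1/8$.

If $q\ge\ell$, then $u_{t+j}=u^0_{t+j}$ for $j<\ell$, so $P=Q$. Otherwise, we use that clipping is nonexpansive:

$$\|u_{t+j}-u^0_{t+j}\|^2\le\frac1B\sum_{\xi\in\mathcal B_{t+j}}\Big\|\sum_{i=1}^j\pi_{j-i}\nabla f^{(\xi)}(x_{t+i})\Big\|^2.$$

Every weight is at most $2/\rho^2$. Lemma 2 thus bounds the $Q$-expectation of the right side by $4c_0\ell^2\Lambda(\ell)^2/\rho^4$. The left side is also at most $4C^2$. The chain rule for relative entropy and (3) give

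$$\mathrm{KL}(Q\|P)=\sum_{j=0}^{\ell-1}\frac{\mathbb E_Q\|u_{t+j}-u^0_{t+j}\|^2}{2\sigma_{DP}^2}\le2c_0c_1^2=\frac1{32}.$$

By Pinsker's inequality, $P$ and $Q$ are within $1/8$ in total variation. This proves (8).

*Step 2: Exponential tails.* Let $S_j=\sum_{i=1}^j\theta_i\nabla\Phi(x_{t+i})$, and let $p(\lambda)=\Pr(\max_{j\le\ell}\|S_j\|>\lambda)$ for $\lambda\ge0$. Applying (8) at time $t+j$, with the coefficients padded by zeros, gives

$$\Pr(\|S_\ell-S_j\|>b\mid\mathcal F_{t+j})\le1/4.$$

The increments of $S$ have norm at most $G_\Phi$. Conditioning on the first passage above $\lambda+G_\Phi+2b$, and separately on the first passage above $\lambda$, yields

$$\tfrac34\,p(\lambda+G_\Phi+2b)\le\Pr(\|S_\ell\|>\lambda+G_\Phi+b)\le\tfrac14\,p(\lambda).$$

Hence $p(m(G_\Phi+2b))\le3^{-m}$ for all integers $m\ge0$. Consider the Orlicz norm $\|X\|_{\psi_1}=\inf\{\lambda>0:\mathbb Ee^{\|X\|/\lambda}\le2\}$. Since $G_\Phi\le\ell\Lambda_\Phi(\ell)$, the tail bound gives $\|S_\ell\|_{\psi_1}\lesssim\ell\Lambda_\Phi(\ell)$.

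*Step 3: The whole window.* The term at $x_0$, if present, has norm at most $G_\Phi/c_\beta\le\Lambda_\Phi(\ell)$. Group the other terms into blocks of lags $q+i\ell\le j<q+(i+1)\ell$. Block $i$ is $\pi_{q+i\ell}$ times a sum covered by Step 2. The weights are nonincreasing from lag $q$ onward, so

$$\ell\sum_{i\ge0}\pi_{q+i\ell}\le\ell\pi_q+1\le2.$$

The triangle inequality for $\|\cdot\|_{\psi_1}$ proves Theorem 1. $\square$

**Proof of Corollary 1.** Theorem 1 bounds second moments by $O(\Lambda_\Phi(\ell)^2)$.

For (a), the length $\ell=\lfloor c_\beta\rfloor$ lies in $[\rho^2/4,\rho^2]$ and is admissible. Moreover, $M_{\Phi_0}(s\sqrt\ell)\le2M_{\Phi_0}(s\rho)$. This gives (4).

For (b), we have $M_{f^{(\xi)}}(r)\le a/r$, so $\Lambda(\ell)^2\le V^2/\ell$. Take $\ell=\lfloor c_1\rho^2/(2F)\rfloor$. Then $\tau^2\le\ell\le c_\beta$, and

$$\ell^{3/2}\Lambda(\ell)/\rho^2\le\ell V/\rho^2\le c_1\sigma_{DP}.$$

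So $\ell$ is admissible, and $\mathbb E\mathcal V_t\le\max_\xi\mathbb E\|v_t^{(\xi)}\|^2\lesssim V^2/\ell\lesssim FV^2/\rho^2$. $\square$

## D Proof of Theorem 2

The clipped momenta cancel, so $u_t=0$ and $\mathcal V_t=\|\sum_j\pi_j\nabla\phi(x_{t-j})\|^2$. By (1), the increment $x_{t-i}-x_{t-j}$ is a centered Gaussian vector independent of $x_0$. With $h=|i-j|$, its coordinate variance satisfies

$$D_{ij}\le s^2\sum_{m\in\mathbb Z}(K_{m+h}-K_m)^2\le s^2\min\{h,\ h^2/\Gamma\}.\tag{9}$$

Indeed, the differences lie in $[0,1]$ and sum to $h$, and $(K_{m+h}-K_m)^2\le h\sum_{m\le m'<m+h}\kappa_{m'}^2$.

Let $\hat\phi(\omega)$ denote the Fourier coefficients of $\phi$. Parseval's identity gives

$$\mathbb E\mathcal V_t=\sum_{\omega\ne0}|\hat\phi(\omega)|^2\|\omega\|^2\sum_{i,j}\pi_i\pi_je^{-\|\omega\|^2D_{ij}/2}.\tag{10}$$

We next bound the weight near the diagonal. Since $\sum_{j<k}(j+1)\beta^j\le c_\beta^2$, Markov's inequality places half of the weight on the first $\lfloor2c_\beta\rfloor$ lags of the window. For real $h\ge1$, divide these lags into at most $1+2c_\beta/h$ intervals of diameter at most $h$. Cauchy–Schwarz over the intervals gives

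$$\sum_{|i-j|\le h}\pi_i\pi_j\gtrsim\min\{1,h/\rho^2\}.$$

Choose $h=\max\{1,\ \sqrt\Gamma/(s\|\omega\|),\ 1/(s\|\omega\|)^2\}$. By (9), $\|\omega\|^2D_{ij}\le1$ whenever $|i-j|<h$. For $h\ge2$, apply the last display with $h/2$. For $h<2$, use only the diagonal, which has weight $1/\rho^2$. In both cases (10) yields

$$\mathbb E\mathcal V_t\gtrsim\sum_{\omega\ne0}|\hat\phi(\omega)|^2\min\Big\{\|\omega\|^2,\ \frac1{\rho^2}\Big(\|\omega\|^2+\frac{\|\omega\|\sqrt\Gamma}s+\frac1{s^2}\Big)\Big\}.$$

Part (b) is the case $\|\omega\|=G/a$ with $\sum|\hat\phi(\omega)|^2=a^2/2$. Part (a) follows because $\mathbb E\|\nabla\phi(x_0)\|^2=\sum|\hat\phi(\omega)|^2\|\omega\|^2$ and, for $r=s\rho$,

$$\frac{\mathbb E\operatorname{Var}_Z\phi(x_0+rZ)}{r^2}=\sum_\omega|\hat\phi(\omega)|^2\frac{1-e^{-r^2\|\omega\|^2}}{r^2}\le\sum_\omega|\hat\phi(\omega)|^2\min\{\|\omega\|^2,r^{-2}\}.\qquad\square$$

## E Proof of Proposition 1

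Write $x=(y,z)\in\mathbb R\times\mathbb R^{d-1}$ and start at zero. Give every sample the loss

$$\psi\Big(\frac{\|z\|^2}{s^2(d-1)}\Big)\min\{|y|,A\}.$$

Here $\psi$ is Lipschitz and compactly supported, and equals $2kC3^t$ on $[t-\frac14,t+\frac14]$ for each integer $0\le t<k$. We use $\operatorname{sign}(0)=1$ in the gradient.

Consider the auxiliary process

$$(y_{t+1},z_{t+1})=(y_t-\eta C\operatorname{sign}(y_t),\,z_t)-\eta w_t.$$

As $d,A\to\infty$, with probability tending to one, all $t<k$ satisfy $|y_t|<A$ and $\big|\|z_t\|^2/(s^2(d-1))-t\big|<1/4$. On this event, the momentum along the auxiliary process is $2C\sum_{j\le t}3^j\operatorname{sign}(y_j)e_1$, which clips to $C\operatorname{sign}(y_t)e_1$. By induction, the algorithm coincides with the auxiliary process on this event.

Summing the identity $\mathbb Ey_{t+1}^2=\mathbb Ey_t^2-2\eta C\,\mathbb E|y_t|+\eta^2C^2+s^2$ gives

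$$\frac1k\sum_{t<k}\mathbb E|y_t|\le\frac{s\sigma_{DP}}C.$$

Let $a=4s\sigma_{DP}/C$, and let $\phi(x)$ be $y$ truncated to $[-a,a]$. By Markov's inequality, the auxiliary process has $\nabla\phi=e_1$ for an expected fraction at least $3/4$ of the times. At the other times we take $\nabla\phi=0$. This proves the lower bound for large $d$ and $A$. The bound on $\Lambda_\phi(\ell)$ follows from $G_\phi=1$ and $M_\phi(s\sqrt\ell)\le a/(s\sqrt\ell)$. $\square$

## F Proofs of Theorem 3 and Corollary 2

We use a virtual sequence, as in perturbed iterate analysis (Mania et al. 2017).

*Step 1: Decomposition.* Let $g_t=\nabla f(x_t)$ and $b_t=\frac1n\sum_\xi(\operatorname{clip}(v_t^{(\xi)},C)-v_t^{(\xi)})$. Then

$$\bar v_t=\sum_{j\le t}\pi_jg_{t-j}+b_t+N_t.$$

The $N_t$ are martingale differences for the natural filtration of the algorithm, with $\mathbb E\|N_t\|^2\le\varsigma^2:=d\sigma_{DP}^2+\mathbf 1_{B<n}C^2/B$. Jensen's inequality, the bound $y^2\le e^y$ for $y\ge0$, and Theorem 1 give

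$$\mathbb E\|b_t\|^2\le\max_\xi\mathbb E(\|v_t^{(\xi)}\|-C)_+^2\le E_C:=2c_2^2\Lambda(\ell)^2e^{-C/(c_2\Lambda(\ell))}.$$

*Step 2: Virtual iterates.* Let $z_t=x_0-\eta\sum_{i<t}(g_i+b_i+N_i)$ and $K'_m=\sum_{j<m}(\kappa*\pi)_j$. By (1),

$$x_t-z_t=\eta\sum_{i<t}\big[(1-K'_{t-i})g_i+(1-K_{t-i})(b_i+N_i)\big].$$

The sequences $(1-K_m)_{m\ge1}$ and $(1-K'_m)_{m\ge1}$ lie in $[0,1]$ and have sums at most $H$. Put $A=\frac1T\sum_{t<T}\mathbb E\|g_t\|^2$. Young's convolution inequality and the orthogonality of the $N_i$ give

$$\frac1T\sum_{t<T}\mathbb E\|x_t-z_t\|^2\le3\eta^2(H^2A+H^2E_C+H\varsigma^2).\tag{11}$$

*Step 3: Descent.* By smoothness and $L\eta\le1$,

$$
\begin{aligned}
\mathbb E[f(z_{t+1})-f(z_t)]&\le-\frac\eta2\mathbb E\|\nabla f(z_t)\|^2+\frac\eta2\mathbb E\|\nabla f(z_t)-g_t-b_t\|^2+\frac{L\eta^2\varsigma^2}2\\
&\le-\frac\eta4\mathbb E\|g_t\|^2+\frac{3\eta L^2}2\mathbb E\|x_t-z_t\|^2+\eta E_C+\frac{L\eta^2\varsigma^2}2.
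\end{aligned}
$$

Sum over $t$, substitute (11), and use $L\eta H\le1/6$. This gives

$$A\le\frac{8\Delta}{\eta T}+9E_C+10L\eta\varsigma^2.\qquad\square$$

**Proof of Corollary 2.** Set

$$\eta=\frac1{12Lk},\qquad\sigma_{DP}=\alpha\sqrt{\frac kd},\qquad T=\Big\lceil\frac\Delta{\eta\alpha^2}\Big\rceil\le\frac{13kL\Delta}{\alpha^2}.$$

Then $L\eta H\le1/6$, $\rho^2=k$ and $s\sqrt k=\alpha/(12L\sqrt d)$.

In case (a), $\ell=k$ is admissible and $\Lambda(\ell)\le\bar\Lambda:=12\Lambda_*$.

In case (b), take $\ell=\lceil\gamma k(\alpha^2/(M^2d))^{1/3}\rceil$ with $\gamma\in(0,1)$. For large $k$, we have $\sqrt\gamma\,r/12\le s\sqrt\ell\le r$ and $G/\sqrt\ell\le M$. Hence $\Lambda(\ell)\le\bar\Lambda:=13M/\sqrt\gamma$, and

$$\frac{\ell^3\Lambda(\ell)^2}{k^2\sigma_{DP}^2}\lesssim\gamma^2.$$

A sufficiently small absolute constant $\gamma$ therefore makes $\ell$ admissible.

In both cases, take $C=2c_2\bar\Lambda\log(e\bar\Lambda/\alpha)$. Each term of Theorem 3 is then $O(\alpha^2)$, and the stated bound on $n$ implies (2). $\square$

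## G Proof of Theorem 4

Let $m=2k$ and $d'=d-m$, so that $d'\ge d/2\ge8$. Write $x=(y,z)\in\mathbb R^m\times\mathbb R^{d'}$ and take $x_0=0$. Let $\bar y$ be the mean of the coordinates of $y$.

*Step 1: A bounded function with simplex gradients.* Define

$$\chi(y)=\max_{\zeta\in\mathbb Z^m,\ \sum_i\zeta_i=0}\ \min_i\,(y_i-\zeta_i)-\bar y.$$

A minimum is at most a mean, so $\chi\le0$. Since $\sum_i\lceil y_i-\bar y\rceil\ge0$, some feasible $\zeta$ has $\zeta_i\le\lceil y_i-\bar y\rceil$ for all $i$. Thus $\chi\ge-1$.

It follows that every maximizer satisfies $\zeta_i\le y_i-\bar y+1$, so locally only finitely many $\zeta$ matter. Hence $\chi$ is piecewise affine, and we can choose $\nabla\chi(y)\in\{e_i-\mathbf 1/m:1\le i\le m\}$ at every point.

*Step 2: The dataset.* Let $\psi$ be the Huber function with $\psi(0)=0$ and $\nabla\psi(z)=\operatorname{clip}(Lz,4\alpha)$. For a unit vector $u\in\mathbb R^{d'}$, give each sign below to half of the samples:

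$$f^\pm(y,z)=\psi(z)-4\alpha\langle u,z\rangle\pm\Big[\frac{Mr}2\,\chi\Big(\frac{Gy}{Mr}\Big)+\frac M4\sqrt m\,\bar y\Big].$$

The average is $L$-smooth, and its initial gap is at most $8\alpha^2/L\le\Delta$. The gradient norms are at most $8\alpha+G/2+M/4\le G$. The effective slopes at radius $r$ are at most $8\alpha+M/2+M/4\le M$. So this dataset belongs to the class in the theorem.

*Step 3: Each release reveals little.* Consider a query whose weights sum to $\Sigma$. A vector $v\in\mathbb R^m$ with at most $k$ nonzero entries summing to $\Sigma$ satisfies

$$\|v-\Sigma\mathbf 1/m\|^2=\|v\|^2-\Sigma^2/m\ge\Sigma^2/(2k).$$

The gradients of $\chi$ are orthogonal to $\mathbf 1$. Therefore the $y$-part of every sample's weighted gradient has norm at least $|\Sigma|\Lambda_0$, where

$$\Lambda_0^2=\frac{G^2}{8k}+\frac{M^2}{16}.$$

Replacing $u$ by zero leaves this part unchanged and moves the weighted gradient by $4\alpha|\Sigma|$.

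On vectors of norm at least $R>0$, clipping is $(C/R)$-Lipschitz. For $C\ge R$ this follows from nonexpansiveness. For $C<R$ it follows from $\operatorname{clip}(v,C)=(C/R)\operatorname{clip}(v,R)$. Replacing $u$ by zero therefore moves the mean of each release by at most $4\alpha C/\Lambda_0$. This also holds when $\Sigma=0$.

Draw $u$ uniformly from the sphere. Let $P$ be the joint law of $u$, the method's randomness and the releases. Let $Q$ be the same law when the releases are computed with zero in place of $u$. The chain rule gives

$$\mathrm{KL}(P\|Q)\le\frac{8T\alpha^2C^2}{\Lambda_0^2\sigma_{DP}^2}.\tag{12}$$

*Step 4: Success requires information.* Write $\hat x=(\hat y,\hat z)$, and let $E$ be the event $\|\nabla\psi(\hat z)-4\alpha u\|\le2\alpha$. By Markov's inequality, $P(E)\ge3/4$.

Under $Q$, the output is independent of $u$. Given the output, $E$ requires $u$ to have inner product at least $\sqrt3/2$ with a fixed unit vector. The spherical cap bound $\Pr(\langle u,e\rangle\ge\lambda)\le e^{-d'\lambda^2/2}$ (Ball 1997, Lemma 2.2) gives $Q(E)\le e^{-3d'/8}$. By data processing,

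$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2\ge\frac{9d'}{32}-\log2\ge\frac d{16}.$$

Together with (12), this yields $TC^2/\sigma_{DP}^2\ge\Lambda_0^2d/(128\alpha^2)$. Substituting the calibration (2) and $\Lambda_0\asymp M+G/\sqrt k$ proves the theorem. $\square$
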